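# How Far Exhaustive Pattern Learning Can Be from Every Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive pattern learning (EPL) estimates a grammar by counting all overlapping patterns in the training data. Shen (2011) proved that, for word-for-word monotonic translation, EPL agrees in the limit with an ensemble of maximum likelihood grammars, up to a factor that depends only on the input. He left word alignments and the DOP1 parsing model open. We show that in both cases the agreement can fail for every prior on segmentations, and we determine the best worst-case error exactly.

For phrases of at most $d$ words, suppose that each alignment component is a contiguous pair within this limit. If every word is aligned, the optimal error factor per input word increases to $(3+\sqrt5)/2$ as $d$ grows. If interior words may be unaligned, it is within $2$ of $2d(d+1)$. For DOP1 on treebanks in Chomsky normal form, it is exactly $5/4$. The upper bound for DOP1 comes from an identity: DOP1 equals an explicit ensemble, up to one label-dependent factor per node.

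## 1 Introduction

Many statistical grammars are trained without deciding what their building blocks are. A phrase-based translation system counts every phrase pair consistent with a word alignment (Koehn et al., 2003; Och and Ney, 2004). The DOP1 parser counts every fragment of every training tree (Bod, 1992). Shen (2011) named this practice exhaustive pattern learning (EPL).

The counted patterns overlap, so the statistical meaning of their relative frequencies has long been disputed. For parsing, Bonnema et al. (1999) exhibited biases of DOP1 and proposed weighting a fragment by the chance that it takes part in deriving a training tree. Johnson (2002) proved that DOP1 is inconsistent, and Zuidema (2006) examined later estimators. For translation, DeNero et al. (2006) found that the heuristic outperforms a generative model with hidden segmentations. Mylonakis and Sima'an (2008) and DeNero et al. (2008) then developed estimators with explicit priors.

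Shen (2011) defended the heuristic itself. He considered translation without reordering, insertion or deletion. If the training data is cut at each position independently with probability $1/(d+1)$, and the resulting maximum likelihood estimates (MLE) are averaged, one obtains an ensemble. Under two mild assumptions, the ensemble score of a translation of $\mathbf x$, divided by its EPL score, tends to $(d/(d+1))^{|\mathbf x|}$. This factor is the same for all competing translations. Shen asked for extensions to alignments, to the conditional probabilities of real phrase-based systems, and to DOP1.

In this article, we determine how far his theorem extends in these three directions. We allow any prior on segmentations, including one chosen after seeing the data. Our lower bounds therefore also apply when the prior is replaced by a posterior. We know of no earlier bounds that are sharp over all priors.

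For translation, we study alignments whose components are short and contiguous and whose end words are aligned. A single inequality, similar in form to Kraft's, describes exactly which guarantees are possible. It gives the optimal error for both joint and conditional probabilities.

For parsing, we give an exact ensemble interpretation of DOP1. We then prove that, on treebanks in Chomsky normal form, no other choice of priors has a smaller worst-case error per word.

Section 2 defines the models and the measure of error. Section 3 presents the results, with the proofs of three lemmas deferred to the appendices. Section 4 examines the assumptions, and Section 5 concludes.

## 2 Formalizing the Distance to an Ensemble

We first define ensembles for general training data, and then specialize to aligned strings and to trees.

### 2.1 Ensembles and Distortion

A **segmentation** $\mathbf s$ divides the training data $D$ into $|\mathbf s|$ tokens. Let $\#_{\mathbf s}(f)$ be the number of tokens equal to the pattern $f$. A **prior** is any distribution $\pi$ on the segmentations of $D$. As in Shen (2011), its **ensemble** is the average of the MLE grammars:

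$$L(f)=\sum_{\mathbf s}\pi(\mathbf s)\,\frac{\#_{\mathbf s}(f)}{|\mathbf s|}.$$

The following observation lets us work with expected counts.

**Lemma 1.** *Let $\nu$ be a distribution on segmentations, and put $\mu(f)=\mathrm E_\nu[\#_{\mathbf s}(f)]$. Then $\mu(f)/\mathrm E_\nu|\mathbf s|$ is an ensemble.*

**Proof.** Take $\pi(\mathbf s)=\nu(\mathbf s)|\mathbf s|/\mathrm E_\nu|\mathbf s|$. ∎

A **hypothesis** $h$ is an analysis of an input $\mathbf x$ into patterns. Its EPL score $P(h)$ and its ensemble score $L(h)$ are products over these patterns, as specified below.

An ensemble has **distortion at most $\rho$**, where $\rho\ge1$, if there are a constant $K$ and a positive function $C$ such that

$$C(\mathbf x)\ \le\ \frac{L(h)}{P(h)}\ \le\ K\rho^{|\mathbf x|}\,C(\mathbf x) \tag{1}$$

for every input $\mathbf x$ and every hypothesis $h$ for $\mathbf x$ with $P(h)>0$. Both $K$ and $C$ may depend on the data and the prior. Let $\rho(D)$ be the infimum of such $\rho$ over all priors.

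The function $C$ absorbs any factor that cannot affect decoding, such as the one in Shen's theorem. If $\rho(D)>1$, then no ensemble is a constant-factor approximation of EPL, even with this allowance.

### 2.2 Aligned Training Data

For translation, $D$ consists of a source string, a target string, and a set of links between their words. We fix a length limit $d$ and assume that the source string has more than $d$ words.

A **block** is a pair $(I,J)$ of a source interval and a target interval that contains at least one link and has no link with just one end inside. This is the usual consistency criterion. A block is **short** if $|I|,|J|\le d$. A segmentation is a set of blocks, of any lengths, that partitions both strings.

A **unit** is a connected component of the link graph that contains a link. A block contains every unit that it meets (see also Martzoukos et al., 2013). We study two classes of data, each with an associated number $\kappa$.

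- $D$ is **regular** if every unit is a short block, and the first and last words of both strings are aligned. For this class, $\kappa=2d(d+1)$.
- $D$ is **complete** if it is regular and has no unaligned words. For this class, $\kappa=1$.

Both classes allow arbitrary reordering.

Let $\#(u,v)$ be the number of short blocks that spell the string pair $(u,v)$, and let $Z$ be the total number of short blocks. The EPL grammar is

$$P(u,v)=\#(u,v)/Z.$$

A hypothesis splits $\mathbf x$ as $u_1\cdots u_k$ and translates each $u_j$ as some $v_j$. Its scores are $P(h)=\prod_jP(u_j,v_j)$ and $L(h)=\prod_jL(u_j,v_j)$. The conditional probabilities $P(v\mid u)$ and $L(v\mid u)$ are obtained by normalizing over targets of at most $d$ words.

### 2.3 Treebanks

For parsing, $D$ is a finite list of trees. All roots have the label $S$, which occurs nowhere else. By a node we mean a nonterminal node. A segmentation cuts some of the non-root nodes. This divides the trees into **fragments**. Each cut node is on the frontier of one fragment and is the root of another.

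For a label $U$, let $N_U$ be the number of nodes labelled $U$, and let $Z_U$ be the total number of fragment occurrences rooted at them. For a fragment $f$ with root label $U$, the DOP1 probability and the conditional ensemble probability are

$$P(f\mid U)=\frac{\#(f)}{Z_U},\qquad L(f\mid U)=\frac{L(f)}{\sum_{f'\text{ with root label }U}L(f')},$$

with $0/0=0$. The second formula conditions the ensemble in the same way as Shen's corollaries.

A hypothesis is a derivation, and its score is the product of the conditional probabilities of its fragments. For a tree $t$ with any root label, $P(t)$ and $L(t)$ are the sums over all derivations of $t$ from that label.

We call $D$ **binary** if it is in Chomsky normal form in the following sense. Every label other than $S$ is either a tag or phrasal. A tag node has one child, which is a word. Every other node has two children, both nodes.

## 3 Limits of the Ensemble Justification

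We state the theorem for translation and derive it from two lemmas, one for each direction. The same lemmas then give corollaries on conditional probabilities and decoding. Finally, we turn to trees.

### 3.1 Theorem of Optimal Approximation

Let $\rho_\kappa$ be the unique positive solution of

$$\kappa\sum_{\ell=1}^{d}\ell\,\rho^{-\ell}=1. \tag{2}$$

**Theorem 2.** *Consider either the complete or the regular class, with its value of $\kappa$.*

*(a) Every $D$ in the class has a prior such that $\rho_\kappa^{-|\mathbf x|}\le L(h)/P(h)\le1$ whenever $P(h)>0$.*

*(b) The class contains arbitrarily large $D$ with $\rho(D)=\rho_\kappa$, in which every extracted pair occurs exactly once.*

The data in (b) satisfy both of Shen's assumptions: occurrences of a pair never overlap or touch, and their frequency tends to zero.

Since $\sum_{\ell\ge1}\ell\rho^{-\ell}=\rho/(\rho-1)^2$ for $\rho>1$, the value $\rho_1$ increases to $(3+\sqrt5)/2$ as $d$ grows. The same formula and the first term of (2) give $\kappa\le\rho_\kappa<\kappa+2$. Thus the cost per word is bounded when all words are aligned, and is quadratic in $d$ when unaligned words are allowed.

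The upper bound rests on a covering property, proved in Appendix A.

**Lemma 3.** *For $D$ in either class and each $\ell\le d$, there is a list of $\kappa\ell$ segmentations such that every short block of source length $\ell$ is a token in at least one of them.*

Suppose that $w_1,\dots,w_d\ge0$ and $\kappa\sum_\ell\ell w_\ell\le1$. Give probability $w_\ell$ to each entry of the $\ell$-th list, and put the remaining probability on any segmentation. The expected counts then satisfy

$$w_{|u|}\,\#(u,v)\ \le\ \mu(u,v)\ \le\ \#(u,v)\qquad(|u|,|v|\le d). \tag{3}$$

**Proof of Theorem 2(a).** Take $w_\ell=\rho_\kappa^{-\ell}$. Every token contains a unit, and every unit is a short block, so $\theta=\mathrm E|\mathbf s|/Z\le1$.

Use the prior of Lemma 1 with probability $\theta$. Otherwise take all of $D$ as one token, which is not short. On short pairs this gives $L=\mu/Z$. Multiplying (3) over the tokens of $h$ proves the claim. ∎

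### 3.2 The Extremal Training Data

The lower bound sets many mutually exclusive phrase pairs against competitors that the alignment forces to be tokens.

We begin with an aligned pair $W$, all of whose words are distinct, and a family $\mathcal F$ of its short blocks.

- **Complete class.** $W$ has $2d-1$ words on each side, linked one-to-one in order. The family $\mathcal F$ consists of the short blocks that contain the middle link.
- **Regular class.** $W$ has six disjoint links. Their order is $0,1,2,3,4,5$ in the source and $0,2,4,1,3,5$ in the target. On each side, there are $2d-1$ unaligned words between consecutive aligned words. The family $\mathcal F$ consists of the short blocks that contain one of the links $1,\dots,4$. These four links form an inside-out pattern of Wu (1997).

A word far enough from the ends lies in $\ell$ intervals of length $\ell$. So the number of members of $\mathcal F$ with source length $\ell$ is $\ell$ in the first case and $4\ell\cdot d(d+1)/2$ in the second. In both cases it is $\kappa\ell$. We identify each member with the string pair that it spells.

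For each source string $u$ occurring in $\mathcal F$, introduce a new target word $e_u$, linked to all words of $u$. We call $(u,e_u)$ an **idiom**. List $M$ copies of every idiom as $(r_1,r_1'),\dots,(r_p,r'_p)$. Let the **core** $(\mathbf w,\mathbf w')$ be $N$ copies of $W$, concatenated in order. The training data $D_{M,N}$ is

$$\text{source: }\ r_p\cdots r_2\,r_1\,\mathbf w,\qquad\text{target: }\ \cdots r_4'\,r_2'\;\mathbf w'\;r_1'\,r_3'\cdots.$$

It belongs to the class under consideration.

For example, the complete data with $d=2$ and $M=N=1$ is

$$[b\,c]\ [a\,b]\ [b]\ a\ b\ c\quad\longrightarrow\quad e_{ab}\ a'\ b'\ c'\ e_b\ e_{bc}.$$

EPL gives each of $b$, $ab$ and $bc$ two equally likely translations. A segmentation can use at most one of the three literal translations. If it does so, it must use all three idioms. Appendix B proves the general statement.

**Lemma 4.** *The short blocks of $D_{M,N}$ are the idioms and the short blocks inside the core. For $(u,v)\in\mathcal F$, we have $\#(u,v)=N$ and $\#(u,e_u)=M$. For every prior, there is a number $\sigma\ge0$ such that*

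$$\sum_{(u,v)\in\mathcal F}L(u,v)\le N\sigma,\qquad L(u,e_u)\ge M\sigma\ \text{ for every idiom.} \tag{4}$$

*These counts and inequalities still hold if new words, linked one-to-one in order, are appended to both strings.*

**Proof of Theorem 2(b).** Take $D_{1,1}$ and append any number of distinct new words. Every extracted pair occurs once.

Suppose that an ensemble satisfies (1). It is positive on $\mathcal F$, so $\sigma>0$. Fix $(u,v)\in\mathcal F$ and consider the input $u^k$. Translating every copy as $v$ has the same EPL score as translating every copy as $e_u$. Hence

$$\left(\frac{L(u,e_u)}{L(u,v)}\right)^k\le K\rho^{k|u|}.$$

Letting $k\to\infty$ and using (4) gives $L(u,v)\ge\sigma\rho^{-|u|}$. Summing over $\mathcal F$ gives $\kappa\sum_\ell\ell\rho^{-\ell}\le1$, so $\rho\ge\rho_\kappa$. Part (a) gives the reverse inequality for $\rho(D)$. ∎

### 3.3 Corollaries on Conditional Probabilities and Decoding

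For monotonic translation, Shen showed that the conditional probabilities of EPL and of the ensemble agree in the limit. With alignments, the attainable tolerances have an exact description.

**Corollary 5.** *Let $K_1,\dots,K_d\ge1$, and consider either class. The following are equivalent.*

*(i) Every $D$ in the class has a prior such that, for all extracted pairs,*

$$\frac1{K_{|u|}}\le\frac{L(v\mid u)}{P(v\mid u)}\le K_{|u|}.$$

*(ii) $\displaystyle\kappa\sum_{\ell=1}^d\frac{\ell}{K_\ell}\le1$.*

**Proof.** Assume (ii), and apply Lemma 1 and (3) with $w_\ell=1/K_\ell$. Both $\mu(u,v)$ and its sum over short targets lie between $1/K_{|u|}$ and $1$ times the corresponding EPL count. This gives (i).

Now assume (i), and apply it to $D_{M,1}$. Again $\sigma>0$. For $(u,v)\in\mathcal F$, at most $M+d^2$ short blocks have source $u$. Therefore

$$\frac{1}{K_{|u|}(M+d^2)}\le L(v\mid u)\le\frac{L(u,v)}{M\sigma}.$$

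Summing over $\mathcal F$ and using (4), we obtain $\kappa\sum_\ell\ell/K_\ell\le1+d^2/M$. Let $M\to\infty$. ∎

In particular, the best tolerance that is the same for all lengths is $d(d+1)/2$ for complete data and $d^2(d+1)^2$ for regular data. Some values follow.

| $d$ | Complete: per word | Complete: conditional | Regular: per word | Regular: conditional |
|---|---|---|---|---|
| 2 | 2 | 3 | 13.75 | 36 |
| 3 | 2.37 | 6 | 25.96 | 144 |
| 7 | 2.61 | 28 | 113.99 | 3136 |

Under the prior of Theorem 2(a), the hypothesis chosen by EPL has an ensemble score within $\rho_\kappa^{|\mathbf x|}$ of the best hypothesis built from extracted pairs. For complete data, this guarantee on the decoder's output is also sharp.

**Corollary 6.** *Let $d\ge2$ and $\epsilon>0$. There is complete training data with the following property. For every prior, there are arbitrarily long inputs $\mathbf x$ on which EPL has a unique best hypothesis $\hat h$, and*

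$$L(\hat h)\le\left(\frac{1+\epsilon}{\rho_1}\right)^{|\mathbf x|}L(h)$$

*for a hypothesis $h$ with $P(h)>0$ that shares no target word with $\hat h$.*

**Proof.** Take $D_{M,N}$ with $M\ge1/\epsilon$ and $N=M+1$. Since $\sum_{\mathcal F}\rho_1^{-|u|}=1$, (4) gives a pair $(u,v)\in\mathcal F$ with

$$L(u,v)\le N\sigma\rho_1^{-|u|}\le(1+\epsilon)\rho_1^{-|u|}L(u,e_u).$$

Consider $\mathbf x=u^k$. No short block contains the last word of $u$ followed by its first word, because $u$ is a proper substring of the source of $W$. So every hypothesis of positive EPL score splits between the copies of $u$.

Every pair has count at most $N<Z$. Within one copy, the token $(u,v)$ therefore beats both the idiom and any further splitting. Thus $\hat h$ translates every copy as $v$. Let $h$ translate every copy as $e_u$. ∎

### 3.4 Tree Structures and DOP1

For each label $U$, define

$$\alpha_U=\frac{Z_U}{N_U},\qquad q_U=\frac{\alpha_U}{\alpha_U+1}.$$

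Here $\alpha_U$ is the average number of fragments rooted at a $U$-node. It plays the role that $d$ plays for strings.

Cut each non-root node independently, with probability $1-q_U$ if its label is $U$. Let $L^*$ be the ensemble that Lemma 1 produces from this distribution.

Cutting with probability $1/2$ everywhere would give the estimator of Bonnema et al. (1999). Fragment weights built from per-node and per-substitution factors also appear in Bansal and Klein (2010). The point of our choice of $q_U$ is that it recovers DOP1.

**Theorem 7.** *Let $D$ be any treebank as in Section 2.3. For every tree $t$ with root label $U$ and every derivation $h$ of $t$,*

$$L^*(h)=\alpha_U\,P(h)\prod_{z\text{ a non-root node of }t}q_{\mathrm{label}(z)}. \tag{5}$$

*The same identity holds for $L^*(t)$ and $P(t)$.*

**Proof.** An occurrence of a fragment $f$ is a token exactly when its root starts a token, its interior nodes are uncut, and its frontier nodes are cut. All nodes with the same label start a token with the same probability. Hence

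$$L^*(f\mid U)=\frac{\#(f)}{N_U}\prod_{z\text{ interior}}q_{\mathrm{label}(z)}\prod_{z\text{ frontier}}(1-q_{\mathrm{label}(z)}). \tag{6}$$

The first factor equals $\alpha_UP(f\mid U)$.

Multiply (6) over the fragments of $h$. The root of $t$ contributes $\alpha_U$. An uncut node with label $V$ contributes $q_V$. A cut node with label $V$ contributes $(1-q_V)\alpha_V$, which also equals $q_V$. This proves (5). Summing over derivations gives the identity for trees. ∎

Thus DOP1 and $L^*$ induce the same distribution on the derivations of any given tree. When they compare different trees, they differ only by a reward of $1+1/\alpha_U$ that DOP1 gives to each non-root $U$-node. The next theorem shows that a better prior cannot reduce this discrepancy in the worst case.

**Theorem 8.** *Let $\alpha\ge4$. Over binary treebanks in which $\alpha_U\ge\alpha$ for every phrasal label,*

$$\sup_D\rho(D)=1+\frac1\alpha.$$

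*In particular, the supremum over all binary treebanks is $5/4$. Both statements also hold if hypotheses are parse trees instead of derivations.*

The lower bound is the following lemma, proved in Appendix C.

**Lemma 9.** *For every $\alpha\ge4$ and $\epsilon>0$, there is a binary treebank with $\alpha_U\ge\alpha$ for all phrasal $U$, such that every ensemble satisfying (1) for parse trees has $\rho\ge1+1/\alpha-\epsilon$.*

**Proof of Theorem 8.** A parse of $n$ words has $n$ tag nodes, each with $q=1/2$, and $n-2$ phrasal nodes. By (5),

$$\alpha_S2^{-n}\left(\frac{\alpha}{\alpha+1}\right)^{n-2}\le\frac{L^*(h)}{P(h)}\le\alpha_S2^{-n}.$$

This gives the upper bound for derivations. Condition (1) for derivations implies (1) for trees, by summation. So the upper bound also holds for trees, and Lemma 9 gives the lower bound in both cases.

Finally, every phrasal node roots at least four fragments, so $\alpha=4$ imposes no restriction. ∎

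## 4 Discussion

We comment on three choices made in the formulation.

### 4.1 On the Regularity Conditions

Without contiguous units, the distortion can be infinite. Align *ne veux pas* with *not want*, linking both *ne* and *pas* to *not*. EPL extracts the pair (*veux*, *want*). No segmentation uses it, because the token that contains *ne* and *pas* also contains *veux*.

An unaligned first word has the same effect. It must join the token of the first aligned word, so a block that starts at that aligned word is never a token. Aligned boundary markers remove this obstacle.

We followed Shen in treating the data as one long pair. For a corpus of separate sentence pairs, Lemma 3 can be applied sentence by sentence, and Corollary 5 is unchanged.

### 4.2 On One-to-One Alignments

Theorem 2(b) uses idioms of several words. Suppose instead that the alignment is a permutation. Then $\rho(D)=1$, as the following degenerate priors show.

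For each short block of length $\ell\ge2$, give probability $\epsilon^{\ell-1}$ to the segmentation made of that block and single words. Put the remainder on the segmentation into single words. Mixing with the one-token segmentation, as in Theorem 2(a), gives $L=\epsilon\mu/Z$ on short pairs. Thus $L(u,v)/P(u,v)=\epsilon^{|u|}(1-O(\epsilon))$. The distortion tends to $1$, but so does the ensemble mass of the token that covers the entire corpus.

The form of Shen's theorem fails even for permutations. In the complete data $D_{M,1}$, keep only the $M$ copies of the one-word idiom. The proof of (4) still applies, and $Z\le M+2d^2$. Suppose that

$$\lambda^{|\mathbf x|}\le L(h)/P(h)\le\Lambda^{|\mathbf x|}$$

for some $\lambda>0$ and all hypotheses with $P(h)>0$. Then (4) gives $\sum_\ell\ell\lambda^\ell\le Z\sigma$ and $M\sigma\le\min(1,\Lambda M/Z)$. Therefore

$$\sum_{\ell=1}^d\ell\lambda^\ell\le\min\left(1+\frac{2d^2}{M},\ \Lambda\right).$$

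For $d\ge2$, this rules out $\lambda=\Lambda$. Letting $M\to\infty$ also shows that the base $1/\rho_1$ in Theorem 2(a) cannot be raised for permutations.

### 4.3 On the Conditional Ensemble for Trees

We averaged the joint MLE grammars and then conditioned on the root label. One could instead average the conditional MLE grammars, each over the segmentations where it is defined.

Lemma 9 holds for this definition too. Its proof uses two linear inequalities on fragment probabilities. Each involves a single root label and holds in every segmentation, so either order of averaging preserves it.

## 5 Conclusion

We determined the best worst-case approximation of EPL by an ensemble in three settings. For complete alignments, the factor per word increases to $(3+\sqrt5)/2$. For regular alignments, it is about $2d(d+1)$. For DOP1 on binary treebanks, it is $5/4$, and it falls to $1+1/\alpha$ when every phrasal label averages at least $\alpha$ fragments per node.

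Each upper bound comes with an explicit prior, and each lower bound holds for all priors. The extremal data are artificial, and the distortion of natural corpora remains to be measured.

## Appendix A. Proof of Lemma 3

**Complete data.** Every word is aligned, so a block is determined by its source interval. Blocks with disjoint source intervals also have disjoint target intervals.

Sort the short blocks with $|I|=\ell$ into $\ell$ groups according to $\min I\bmod\ell$. The blocks in one group are pairwise disjoint. Adding all units that they do not contain gives a segmentation.

**Regular data.** Sort the short blocks with $|I|=\ell$ according to

$$\bigl(\min I\bmod\ell,\ \ |J|,\ \ \min J\bmod|J|\bigr).$$

There are $\ell\,d(d+1)/2$ possible groups. Within a group, two source intervals are equal or disjoint, and so are two target intervals. Two blocks that agree on one side share a link, so they meet on the other side and agree there too. Hence distinct members of a group are disjoint on both sides.

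Join two members of a group by an edge if, on at least one side, no aligned word lies between them. Every member has an aligned word on each side. So only members that are consecutive in source order or in target order can be joined.

The graph is therefore contained in a union of two paths. Any $k$ vertices span at most $2(k-1)$ edges, so every nonempty subgraph has a vertex of degree at most $3$. By induction, the graph can be properly coloured with four colours.

We now extend each colour class to a segmentation. First add, as further tokens, all units not contained in its members. The words still uncovered are unaligned. Since the end words are aligned, each maximal run of uncovered words lies between two tokens. These tokens cannot both belong to the colour class, for they would then be joined by an edge. Attach the run to a neighbouring token outside the class, which remains a block.

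This produces a segmentation that contains every member of the colour class unchanged. In total there are $4\ell\,d(d+1)/2=\kappa\ell$ segmentations. ∎

## Appendix B. Proof of Lemma 4

**Each copy of $W$ supplies at most one token from $\mathcal F$.** In the complete case, all members of $\mathcal F$ overlap. In the regular case, members that contain the same link overlap.

Any two of the links $1,\dots,4$ are consecutive on one side. The pairs $12$, $23$, $34$ are consecutive in the source, and $24$, $41$, $13$ in the target. Short tokens at two such links cover at most $2d-2$ of the $2d-1$ words between them. A remaining word would belong to a token with no aligned word on that side, which is impossible.

**A block that properly contains an idiom contains the whole core.** Let $(I,J)$ properly contain $(r_i,r_i')$. The target neighbours of $r_i'$ are linked to words outside $r_i$. So $I$ must be larger than $r_i$, and it contains a source neighbour of $r_i$.

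If that neighbour belongs to $r_{i\pm1}$, then $J$ contains $r_i'$ and $r'_{i\pm1}$, which lie on opposite sides of $\mathbf w'$. Otherwise $i=1$, and the neighbour is the first word of $\mathbf w$. Then $J$ contains the first word of $\mathbf w'$ and $r_1'$.

In both cases $J$ contains $\mathbf w'$. The end words of $\mathbf w$ are aligned, so $I$ contains $\mathbf w$.

**The counts.** A block of the kind just described has $|J|\ge2d$, so it is not short. A block that contains no idiom lies inside the core. This identifies the short blocks. The counts follow because the words of $W$ are distinct.

**The inequalities.** Call a segmentation *open* if it has a token from $\mathcal F$, and put

$$\sigma=\sum_{\mathbf s\text{ open}}\frac{\pi(\mathbf s)}{|\mathbf s|}.$$

An open segmentation has at most $N$ tokens from $\mathcal F$, and any other segmentation has none. This gives the first inequality of (4).

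In an open segmentation, no token contains both an idiom and the core. So every copy of every idiom is a token, which gives the second inequality.

Appending new aligned words leaves the source neighbours of the idioms unchanged and keeps their target neighbours aligned. It adds no occurrence of an idiom or of a member of $\mathcal F$. Hence the counts and inequalities remain valid. ∎

## Appendix C. Proof of Lemma 9

We construct a node that is on the frontier of many competing fragments and is also the root of a nearly deterministic subtree. Any ensemble must give the fragments rooted there at least as much mass as all the competitors together. We then compare the ensemble with $L^*$.

We use one word $w$ and one tag $T$, and write $\tau=T(w)$. For a phrasal label $U$, define the combs

$$U^1=U(\tau,\tau),\qquad U^{j+1}=U(\tau,U^j).$$

If the children of a node root $a$ and $a'$ fragments, then the node roots $(a+1)(a'+1)$ fragments (Goodman, 1996). So $U^j$ has $j+1$ words and $3\cdot2^j-2$ fragments at its root.

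Fix $\delta\in(0,1)$. Choose $g\ge2$ so that the mean of $3\cdot2^j-2$ over $1\le j\le g$ exceeds $\alpha+1$, and put $G=2(g+g^2)$. Let $b\ge3$ be a parameter that will tend to infinity.

**Step 1: the label $A$.** Let $H$ be the complete binary tree with $b$ levels of $A$-nodes, in which each lowest $A$-node has children $\tau,\tau$.

The $A$-nodes of the treebank will be those of one copy of $H$ and those of some trees $S(\tau,A^1)$ and $S(\tau,A^g)$. By taking sufficiently many of the latter two in a suitable proportion, we arrange that

$$\alpha<\alpha_A<\alpha+\delta.$$

This fixes $q_A\ge4/5$ and the distribution $L^*(\cdot\mid A)$.

Define a random tree as follows. Cut each node of $H$, including its root, independently with probability $1-q_{\mathrm{label}}$. Keep the part above the topmost cuts, and expand its frontier using $L^*$. Let $Q$ be the distribution of the result.

The expansion ends with probability one. Indeed, the mean number of frontier $A$-nodes in a fragment drawn from $L^*(\cdot\mid A)$ is at most the fraction of $A$-nodes in the treebank whose parent is labelled $A$. This fraction is below $1$, so the branching process is subcritical.

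Let $p_i$ be the probability that $H$ has a downward path of $i$ uncut $A$-nodes starting at its root. Then $p_0=1$ and

$$p_{i+1}=q_A\bigl(1-(1-p_i)^2\bigr)\qquad(i<b).$$

Since $\frac45\cdot\frac{15}{16}=\frac34$, induction gives $p_b\ge3/4$. So the random tree has more than $b$ words with probability at least $3/4$. Since $\sum_{m>3}m^{-2}<3/4$, we can fix $m>b$ such that

$$Q(\text{the tree has exactly }m\text{ words})\ge m^{-2}. \tag{7}$$

**Step 2: the rest of the treebank.** With new phrasal labels $E,X,Y,B_1,\dots,B_m$, define

$$V_j=X(\tau,E^j),\qquad R_j=X\bigl(\tau,B_1(\tau,\dots B_m(\tau,E^j)\dots)\bigr).$$

Besides the trees $S(\tau,A^1)$ and $S(\tau,A^g)$ from Step 1, the treebank contains

- one copy of $S(\tau,X(H,R_g))$, and
- $M$ copies of $S(\tau,Y(V_g,Y(V_g,V_g)))$.

As $M\to\infty$, $\alpha_X$ tends to $3\cdot2^{g+1}-2$. Choose $M\ge1$ with $\alpha_X\le2^{g+3}$.

All $E$-nodes lie in copies of $E^g$, so $\alpha_E>\alpha$. Every node labelled $X$, $Y$ or $B_i$ lies above such a copy, and so roots more than $\alpha$ fragments. Hence $\alpha_U\ge\alpha$ for every phrasal label.

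**Step 3: scores under $L^*$.** The rule $X\to T\,B_1$ occurs once in the treebank, so

$$L^*(R_j)\le1/N_X. \tag{8}$$

The rule $X\to A\,X$ also occurs once, and its right child is expanded there by $X\to T\,B_1$. So every derivation of a tree $X(t,V_j)$ must cut at the root of $V_j$. By (6),

$$L^*(X(t,V_j))=\frac{Q(t)}{N_X}\,(1-q_X)\,L^*(V_j).$$

The quantities $q_E$ and $L^*(\cdot\mid E)$ depend only on $g$. Hence $L^*(V_j)$ equals $3M/(3M+2)$ times a number that depends only on $g$ and $j$. This number is positive, since both $E\to T\,E$ and $E\to T\,T$ occur. Also, $1-q_X\ge1/(1+2^{g+3})$.

There is therefore a constant $c>0$, depending only on $g$, such that

$$L^*(X(t,V_j))\ge c\,Q(t)/N_X\qquad(1\le j\le G). \tag{9}$$

**Step 4: scores under an arbitrary ensemble.** Let $\beta$ be the total mass under $L(\cdot\mid X)$ of the fragments with top rule $X\to T\,B_1$.

Suppose that a segmentation has a token with top rule $X\to A\,X$ whose right child is on the frontier. There is only one such token, and its right child starts a token with top rule $X\to T\,B_1$. So fragments of the first kind have total conditional mass at most $\beta$. The completions of any fragment have total probability at most $1$. Thus, for every $j$,

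$$\sum_tL(X(t,V_j))\le\beta. \tag{10}$$

Next, start from a fragment of positive mass with top rule $X\to T\,B_1$, and expand it using $L$. The expansion is well defined, because every frontier node of a token starts another token. Each of $T,B_1,\dots,B_m$ has only one rule, so a finite result must be some $R_j$.

In any segmentation, a copy of $E^g$ contains at most $g$ tokens rooted at $E$. If it contains any, the lowest has no frontier $E$-node. So a fragment drawn from $L(\cdot\mid E)$ ends the comb with probability at least $1/g$, and the expected number of such draws is at most $g$.

Each draw expands at most $g$ nodes labelled $E$. At most $g$ more are expanded before the first draw. The expansion therefore ends with probability one, and $\mathrm E[j]\le g+g^2$. By Markov's inequality, $j\le G$ with probability at least $1/2$. Hence we can fix $j\le G$ with

$$L(R_j)\ge\frac{\beta}{2G}. \tag{11}$$

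**Step 5: two trees with the same yield.** By (7), (9) and (10), there is a tree $t$ with $m$ words and $Q(t)>0$ such that $F=X(t,V_j)$ satisfies the first inequality below. The second follows from (8) and (11).

$$\frac{L(F)}{L^*(F)}\le\frac{\beta N_Xm^2}{c},\qquad\frac{L(R_j)}{L^*(R_j)}\ge\frac{\beta N_X}{2G}.$$

Both $F$ and $R_j$ have $n=m+j+2$ words. Theorem 7 gives

$$\frac{L^*(F)}{P(F)}=\alpha_X2^{-n}q_E^{\,j}\,q_X\,q_A^{\,m-1},\qquad\frac{L^*(R_j)}{P(R_j)}=\alpha_X2^{-n}q_E^{\,j}\prod_{i=1}^mq_{B_i}.$$

Moreover, $\prod_iq_{B_i}\ge1-\sum_{i>g}(3\cdot2^i-1)^{-1}\ge1/2$. Combining these estimates with $q_X\le1$, we obtain

$$\frac{L(R_j)}{P(R_j)}\ \ge\ \Delta\,\frac{L(F)}{P(F)},\qquad\Delta=\frac{c}{4Gm^2}\left(1+\frac1{\alpha+\delta}\right)^{m-1}. \tag{12}$$

**Step 6: long sentences.** For $k\ge2$ and $t'\in\{F,R_j\}$, let

$$\Gamma_k[t']=S\bigl(\tau,Y(t',Y(t',\dots Y(t',t')\dots))\bigr)$$

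contain $k$ copies of $t'$. Both trees parse $w^{kn+1}$. Both have positive DOP1 probability, since all their rules occur in the treebank.

In the treebank, an $X$-child of a $Y$-node is always expanded by $X\to T\,E$. So every derivation of $\Gamma_k[t']$ cuts at the roots of all $k$ copies. It follows that

$$\frac{L(\Gamma_k[t'])}{P(\Gamma_k[t'])}=\gamma_k\left(\frac{L(t')}{P(t')}\right)^k,$$

with the same $\gamma_k$ for both choices of $t'$.

If (1) holds for parse trees, both ratios are positive, and (12) gives $\Delta^k\le K\rho^{kn+1}$. Letting $k\to\infty$ yields $\Delta\le\rho^n\le\rho^{m+G+2}$.

The resulting bound $\rho\ge\Delta^{1/(m+G+2)}$ does not depend on the prior. As $b\to\infty$, we have $m\to\infty$ while $c$ and $G$ stay fixed, so this bound tends to $1+1/(\alpha+\delta)$. Choosing $\delta$ small and then $b$ large proves the lemma. ∎
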